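# On Degrees of Freedom and the Computational Limits of Estimation under Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a polynomial-time estimator can attain the minimax risk when a Gaussian mean in $\mathbb R^n$ lies in a polyhedron, supplied as a system of linear inequalities with auxiliary variables. Assuming that planted cliques of some polynomial size are hard to find, we show that it cannot. In the worst case, the risk attainable in polynomial time is governed by the degrees of freedom of the least squares estimator. For unit noise variance, large $n$ and all $2\le r\le d\le\sqrt{nr}$, there is a polytope with a polynomial-size description, minimax risk at most $r$ and degrees of freedom at most $d$, on which every polynomial-time estimator has maximal risk at least of order $d/\log n$. Least squares has risk at most $d$. Hence the smallest multiple of the minimax risk that can be guaranteed in polynomial time is $\sqrt n$, up to one logarithm, and least squares attains it. Under the same assumption we obtain smaller polynomial gaps for polytopes without auxiliary variables and for an explicit sequence of semidefinite constraints. For estimators that access a convex set only through projections, we prove the lower bound unconditionally and without the logarithm.

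## 1 Introduction

Consider the Gaussian sequence model
$$y=\theta^*+\epsilon,\qquad \epsilon\sim N(0,I_n),\tag{1}$$
where $\theta^*$ belongs to a known closed convex set $\mathcal C\subseteq\mathbb R^n$. Any known noise variance reduces to (1) by scaling. Nonparametric regression with a fixed design is the case $\theta^*_i=f(x_i)$. In this paper we study the computational cost of estimating $\theta^*$ when
$$\mathcal C=\{\theta\in\mathbb R^n:\ A\xi+B\theta\le \mathbf c\ \text{ for some }\xi\in\mathbb R^p\}.\tag{2}$$
Chen, Lin and Sen (2020) use this form, with the auxiliary variable $\xi$, to treat shape restrictions in a unified way.

The maximal risk of an estimator $\tilde\theta$ and the minimax risk are
$$R(\tilde\theta;\mathcal C):=\sup_{\theta^*\in\mathcal C}\mathbb E\|\tilde\theta-\theta^*\|_2^2,\qquad R^*(\mathcal C):=\inf_{\tilde\theta}R(\tilde\theta;\mathcal C).$$
The least squares estimator (LSE) $\hat\theta(y)$ is the projection of $y$ onto $\mathcal C$. For (2) it solves a convex quadratic program, so it can be computed in polynomial time. Its risk can be much larger than $R^*(\mathcal C)$ (Chatterjee, 2014). The following examples show some of the alternatives that have been found.

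**Example 1** (Lipschitz regression) The constraints $|\theta_i-\theta_j|\le\|x_i-x_j\|_2$ define a centrally symmetric polyhedron without auxiliary variables. For symmetric polytopes with $m$ facets, Javanmard and Zhang (2012) show that projection onto a suitable subspace is within a factor $O(\log m)$ of minimax.

**Example 2** ($\ell_1$-constrained regression) Let $\mathcal C=\{X\beta:\|\beta\|_1\le1\}$. The LSE can lose a polynomial factor here. Zhang (2013) gives a polynomial-time estimator that is minimax up to logarithmic factors for every design $X$.

**Example 3** (Convex regression) Convexity of $f$ has the form (2), with the subgradients as auxiliary variables. For bounded or Lipschitz convex functions of five or more variables, the LSE misses the minimax rate (Kur et al., 2024). Kur and Putterman (2022) attain that rate up to logarithmic factors, in time polynomial in $n$ for each fixed dimension.

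In each example a closer look at the constraints yields a nearly optimal estimator. It is natural to hope for a general method that reads $(A,B,\mathbf c)$ and $y$ and returns a nearly minimax estimate in polynomial time. We show that, under a standard hypothesis, there is none.

The obstruction is measured by the degrees of freedom (DF) of the LSE,
$$\mathrm{DF}(\mathcal C):=\sup_{\theta^*\in\mathcal C}\sum_{i=1}^n\mathrm{Cov}(\hat\theta_i,y_i)=\sup_{\theta^*\in\mathcal C}\mathbb E\langle\epsilon,\hat\theta(\theta^*+\epsilon)\rangle;\tag{3}$$
see Efron (2004). By Stein's lemma, the sum in (3) is the expected divergence of $\hat\theta$. Chen, Lin and Sen (2020) express this divergence, for every set (2), through the ranks of the active constraints.

The main contributions of this paper are as follows.

1. Under a planted clique hypothesis, we construct polytopes (2) on which every polynomial-time estimator has risk at least of order $\mathrm{DF}/\log n$, while the LSE has risk at most $\mathrm{DF}$ (Theorem 3.2). This holds at all levels $r$ of minimax risk and $d$ of DF with $2\le r\le d\le\sqrt{nr}$. Thus a small minimax risk is of no help to efficient estimators in the worst case.

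2. Under the same hypothesis, the best ratio to the minimax risk that a polynomial-time estimator can guarantee over (2) lies between $c\sqrt n/\log n$ and $C\sqrt n$ (Corollary 3.3). The upper bound is attained by the LSE.

3. Polynomial gaps persist, under the same hypothesis, without auxiliary variables and for an explicit sequence of convex sets (Propositions 4.1 and 5.1). For estimators restricted to projection queries, the lower bound is unconditional and sharp up to a constant (Proposition 6.1).

We now compare these results with earlier work. Neykov (2023) determines $R^*(\mathcal C)$ up to constants for every bounded convex set, using an estimator that searches over packing sets. This leaves open whether the rate can be attained efficiently. Besides the examples above, positive results cover orthosymmetric quadratically convex sets (Donoho, Liu and MacGibbon, 1990), certain type-2 bodies (Neykov, 2025) and balls of symmetric norms (Neykov, 2026). Our results show that some such structure is needed. Prasadan and Neykov (2024) determine, up to logarithms, how far the LSE can be from minimax. We show that every efficient estimator can be essentially as far.

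Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013), Ma and Wu (2015), and Brennan, Bresler and Huleihel (2018). Zhang, Wainwright and Jordan (2014) prove a computational lower bound for sparse regression. These papers concern nonconvex parameter sets. Chandrasekaran and Jordan (2013) study the price of replacing an intractable convex hull by a tractable relaxation. In our setting the parameter set is itself convex and tractable, and maximum likelihood can be computed in polynomial time.

Kaufman and Rosset (2014) and Janson, Fithian and Hastie (2015) question the use of DF as a measure of model complexity. DF can indeed far exceed the minimax risk. Our results give it a different meaning: in the worst case, it is the risk that can be attained efficiently.

Section 2 reviews the upper bound for the LSE. Section 3 states the main result and the two lemmas behind it. Sections 4, 5 and 6 contain the extensions. All proofs are in the supplement. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\mathbf 1_S$ is the indicator vector of a set $S$.

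## 2 An Existing Result on DF and the Risk of the LSE

**Proposition 2.1.** *For every nonempty closed convex set $\mathcal C\subseteq\mathbb R^n$,*
$$R^*(\mathcal C)\le R(\hat\theta;\mathcal C)\le \mathrm{DF}(\mathcal C)\le C\sqrt{nR^*(\mathcal C)}.\tag{4}$$
*Moreover, $R(\hat\theta;\mathcal C)\le C\sqrt n\,R^*(\mathcal C)$.*

We claim no novelty for this proposition. The bound of the risk by DF is classical; see Meyer and Woodroofe (2000). The resulting comparison with $\sqrt{nR^*}$ appears, with logarithmic factors, in Prasadan and Neykov (2024, Corollary 2.12). Related bounds are given by Pathak and Zhivotovskiy (2026). The last inequality in (4) follows from the variance bound of Kur, Putterman and Rakhlin (2023), whose argument we recall in Section B.

Thus, when the minimax risk is $r$, the DF lies between $r$ and a constant multiple of $\sqrt{nr}$. Our main result covers this whole range.

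## 3 Main Result

We first specify the estimators under consideration. A *description* of $\mathcal C$ is a triple $(A,B,\mathbf c)$ with rational entries that satisfies (2). Its *length* is its number of bits.

**Definition 3.1.** A *polynomial-time estimator* is a randomized Turing machine that receives a description, may read binary digits of $y$, and returns a rational vector. Its running time is polynomial in the length of the description and in $\log(2+\|y\|_2)$. Its output need not lie in $\mathcal C$.

The LSE, computed to polynomially many digits, is such an estimator (Kozlov, Tarasov and Khachiyan, 1980).

Let $G(N,k)$ be the random graph on $N$ vertices in which a uniformly chosen set $K$ of $k$ vertices forms a clique, and every other pair is joined independently with probability $1/2$.

**Hypothesis $\mathrm{PC}(\gamma)$.** *Every randomized polynomial-time algorithm, given $k=\lceil N^\gamma\rceil$ and a draw from $G(N,k)$, finds a clique of size $k$ with probability less than $2/3$ for all large $N$.*

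This is widely conjectured for every $\gamma\in(0,1/2)$; see Jerrum (1992), Alon, Krivelevich and Sudakov (1998) and Barak et al. (2019). We need it for just one $\gamma$, however small.

**Theorem 3.2.** *Assume $\mathrm{PC}(\gamma)$ for some $\gamma\in(0,1/2)$. There are constants $b,c_\gamma>0$, depending only on $\gamma$, with the following property. For all large $n$ and all $2\le r\le d\le\sqrt{nr}$, there is a centrally symmetric polytope $\mathcal C_{n,r,d}\subset\mathbb R^n$ with a description of length at most $n^b$ such that:*

(i) *$R^*(\mathcal C_{n,r,d})\le r$ and $\mathrm{DF}(\mathcal C_{n,r,d})\le d$. In particular, $R(\hat\theta;\mathcal C_{n,r,d})\le d$.*

(ii) *For every polynomial-time estimator $\tilde\theta$, run on these descriptions, there is an $n_0$ such that*
$$R(\tilde\theta;\mathcal C_{n,r,d})\ge c_\gamma\,\frac{d}{\log n}\qquad\text{for all }n\ge n_0\text{ and all such }r,d.\tag{5}$$

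Taking $r=2$ and $d=\sqrt{2n}$, and using Proposition 2.1, gives the following.

**Corollary 3.3.** *Assume $\mathrm{PC}(\gamma)$ for some $\gamma\in(0,1/2)$. Take suprema over descriptions of length at most $n^b$ of polytopes in $\mathbb R^n$ with more than one point. Then every polynomial-time estimator $\tilde\theta$ satisfies, for all large $n$,*
$$\sup\frac{R(\tilde\theta;\mathcal C)}{R^*(\mathcal C)}\ge \frac{c_\gamma}{2}\,\frac{\sqrt n}{\log n},\qquad\text{whereas}\qquad \sup\frac{R(\hat\theta;\mathcal C)}{R^*(\mathcal C)}\le C\sqrt n .$$

**Remark 3.1.** The bound (5) covers the LSE with the linear and quadratic perturbations of Chen, Lin and Sen (2020), provided that the perturbed program is built in polynomial time. The tuning parameter may be chosen from a polynomial-size grid by Stein's unbiased risk estimate or by cross-validation. The bound also covers estimators based on polynomial-size semidefinite programs or polynomial-time sampling.

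**Remark 3.2.** Theorem 3.2 is a worst-case statement about the constraints. On particular sets, such as those in Examples 2 and 3, efficient estimators do improve on the LSE. The polytopes $\mathcal C_{n,r,d}$ come from a probabilistic construction, and the time spent examining their descriptions is charged to the estimator. Section 5 gives a gap, with a smaller exponent, in which the constraints hide nothing.

The proof rests on two lemmas. The first turns a bipartite graph into a polytope that consists of one long needle and a small remainder. Let $V_1,V_2$ be index sets of size at most $N$. Let $S\subseteq V_1$ and $T\subseteq V_2$ have sizes $s$ and $h$. Let $W\in\{-1,1\}^{V_1\times V_2}$ equal $1$ on $S\times T$ and have independent fair signs elsewhere. For $t>0$, define
$$\mathcal X_W:=\big\{x\in\mathbb R^{V_1}:\ \|x\|_1\le s,\ \ \|x-W\xi\|_\infty\le t\ \text{ for some }\xi\text{ with }\|\xi\|_1\le1,\ \|\xi\|_\infty\le1/h\big\}.\tag{6}$$
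This set can be written down without knowing $S$ or $T$.

**Lemma 3.4.** *Suppose that $ht^2\ge4\log N$. With probability at least $1-5/N$:*

(i) *$\mathbf 1_S\in\mathcal X_W$, with $\xi=\mathbf 1_T/h$;*

(ii) *every $x\in\mathcal X_W$ can be written as $\alpha\mathbf 1_S+u$, where $|\alpha|\le1$, $\|u\|_1\le2s$ and $\|u\|_2^2\le16\log N+8st$.*

A statistician who knows $S$ can project onto the needle and incur almost no risk. Conversely, an accurate estimate of $\mathbf 1_S$ reveals the clique.

Two difficulties remain. The reduction must produce Gaussian data centered at the tip of the needle without knowing where it is. Also, to reach the exponent $1/2$, it must move the problem to a much smaller dimension $n$. Projecting the data would destroy most of the signal. The second lemma avoids this loss by generating the linear map and the data together. Its input $w$ will be the adjacency vector of a single clique vertex.

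**Lemma 3.5.** *Fix a rational $\kappa\in(0,1/10]$ and put $\mu=\kappa/\sqrt{\log N}$. Let $s\le n\le N$. Let $w\in\{-1,1\}^{V_1}$ equal $1$ on $S$ and have independent fair signs elsewhere. A randomized algorithm, running in time polynomial in $N$, maps $(w,s,n,N)$ to a matrix $M\in\mathbb R^{n\times V_1}$ with entries in $N^{-3}\mathbb Z$ and a vector $y\in\mathbb R^n$ with $\|y\|_2\le3\sqrt n$. As $n\to\infty$, the law of $(M,y)$ is within total variation distance $o(1)$ of a law under which:*

(i) *given $M$, the vector $y$ is $N(M\mathbf 1_S,I_n)$;*

(ii) *with probability at least $0.9$, for all $x\in\mathbb R^{V_1}$,*
$$\frac\mu3\|x\|_2-\frac{C_1\kappa}{\sqrt n}\|x\|_1\ \le\ \|Mx\|_2\ \le\ \frac\mu2\|x\|_2+\frac{C_1\kappa}{\sqrt n}\|x\|_1.\tag{7}$$

*Here $C_1$ is an absolute constant that does not depend on $\kappa$.*

The hard polytopes in Theorem 3.2 are the images $M\mathcal X_W$. The proofs are in Section C.

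## 4 Polytopes without Auxiliary Variables

By Example 1, a symmetric polytope with few facets admits a nearly minimax linear estimator. Without symmetry, a linear number of inequalities already produces a polynomial gap.

**Proposition 4.1.** *Assume $\mathrm{PC}(\gamma)$ for some $\gamma\in(0,1/2)$. For all large $n$ there is a polytope $\mathcal C_n=\{\theta\in\mathbb R^n:B\theta\le\mathbf c\}$, given by at most $3n+2$ inequalities with $O(\log n)$-bit coefficients, such that $R^*(\mathcal C_n)\le2$. Every polynomial-time estimator satisfies*
$$R(\tilde\theta;\mathcal C_n)\ge c\,n^{\gamma/2}/\log n$$
*for all large $n$.*

If $\mathrm{PC}(\gamma)$ holds for every $\gamma<1/2$, this gives a gap of $n^{1/4-\delta}$ for every $\delta>0$. We do not determine the exact exponent for this subclass.

## 5 A Gap for an Explicit Convex Set

We next give an explicit sequence of sets for which the difficulty lies entirely in the data. Identify $\mathbb R^n$, $n=q^2$, with the $q\times q$ matrices, and let $\|\cdot\|_*$ be the nuclear norm. Define
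$$\mathcal S_{q,k}:=\Big\{\Theta:\ \|\Theta\|_*\le k,\ \ \sum_{i,j}|\Theta_{ij}|\le k^2,\ \ \sum_i\max_j|\Theta_{ij}|\le k,\ \ \sum_j\max_i|\Theta_{ij}|\le k\Big\}.$$
This set is not a polytope, but projection onto it is a semidefinite program of polynomial size.

**Proposition 5.1.** *Let $\gamma\in(0,1/2)$ and $k=\lceil(2q)^\gamma\rceil$. For all large $q$,*
$$R^*(\mathcal S_{q,k})\le9k^{5/3}(\log q)^{1/3}.$$
*Under $\mathrm{PC}(\gamma)$, every estimator computable from $(q,k,y)$ in time polynomial in $q$ and $\log(2+\|y\|_2)$ satisfies $R(\tilde\theta;\mathcal S_{q,k})\ge ck^2/\log q$ for all large $q$. If $\mathrm{PC}(\gamma)$ holds against algorithms with polynomial-length advice, then so does this lower bound.*

The lower bound uses the reduction to submatrix problems of Ma and Wu (2015). The new point is that a tractable convex set containing the submatrices still has small minimax risk.

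## 6 An Unconditional Bound for Projection Queries

Suppose that an estimator can learn about $\mathcal C$ only by requesting projections onto $\mathcal C$ of points of its choice. The requests may be adaptive and may depend on $y$. All other computation is free. This model includes bagging, bootstrap bias correction and Monte Carlo estimation of the divergence.

**Proposition 6.1.** *Let $2\le r\le d\le\sqrt{nr}$. For every randomized estimator $\tilde\theta$ that makes at most $e^{d/2}$ projection queries, there is a centrally symmetric compact convex set $\mathcal C\subset\mathbb R^n$ with*
$$R^*(\mathcal C)\le r,\qquad \mathrm{DF}(\mathcal C)\le d+1,\qquad R(\tilde\theta;\mathcal C)\ge d/600.$$

One query, namely the LSE, already gives risk at most $d+1$. The proof hides a needle in a ball, as in the lower bounds for computing the diameter due to Lovász and Simonovits (1992) and Brieden et al. (2001). Here the needle must remain hidden even after a noisy observation of its tip.

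---

# Supplement

The supplement is arranged as follows.

1. Section A lists the standard facts that we use.
2. Section B proves Proposition 2.1.
3. Section C proves Lemma 3.4, Lemma 3.5 and Theorem 3.2.
4. Section D proves Propositions 4.1, 5.1 and 6.1.

## A Background Knowledge

**(F1) Gaussian concentration.** If $f$ is 1-Lipschitz and $g$ is standard Gaussian, then $\mathbb Ee^{\lambda(f(g)-\mathbb Ef)}\le e^{\lambda^2/2}$ for all real $\lambda$. Hence $\mathrm{Var}f\le1$ and $\mathbb P(f\le\mathbb Ef-u)\le e^{-u^2/2}$ for $u\ge0$. The maximum of $m$ such centered variables has mean at most $\sqrt{2\log m}$.

**(F2) Matrix deviation inequality** (Vershynin, 2018, Theorem 9.1.1). If $G$ has $n$ rows and independent $N(0,1)$ entries, then for every bounded set $\mathcal T$,
$$\mathbb E\sup_{x\in\mathcal T}\big|\|Gx\|_2-\sqrt n\|x\|_2\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle|.$$
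We also use that an $m\times m$ standard Gaussian matrix has expected operator norm at most $2\sqrt m$ (ibid., Theorem 7.3.1).

**(F3) Minimax lower bounds** (Tsybakov, 2009, Chapter 2). Any test between $m\ge2$ laws $N(\theta_j,I_n)$ whose means lie in a ball of radius $\rho$ has average error probability at least $1-(\rho^2/2+\log2)/\log m$. The two-point bound gives $R^*(\mathcal C)\ge c\min\{1,\mathrm{diam}(\mathcal C)^2\}$ for convex $\mathcal C$. Applied to each coordinate, it gives $R^*([-1,1]^m)\ge cm$.

**(F4) Projection onto a line.** If every point of $\mathcal C$ is within distance $\rho$ of a fixed line, then projecting $y$ onto that line shows that $R^*(\mathcal C)\le1+\rho^2$.

As is customary, we describe reductions using exact Gaussian and uniform variables. Only polynomially many of their digits are read. Working to a sufficiently large polynomial precision changes the law of these digits by $o(1)$ in total variation; see Ma and Wu (2015) for this discretization. We absorb this error into the $o(1)$ terms.

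## B Proof of Proposition 2.1

The optimality condition $\langle y-\hat\theta,\theta^*-\hat\theta\rangle\le0$ gives $\|\hat\theta-\theta^*\|_2^2\le\langle\epsilon,\hat\theta-\theta^*\rangle$. Hence $R(\hat\theta;\mathcal C)\le\mathrm{DF}(\mathcal C)$.

Fix $\theta^*$, and put $\bar\theta=\mathbb E\hat\theta\in\mathcal C$ and $v^2=\mathbb E\|\hat\theta-\bar\theta\|_2^2$. Since $\mathbb E\langle\epsilon,\hat\theta\rangle\le\sqrt n\,v$, for (4) it suffices to show that $v^2\le CR^*$.

If $\mathrm{diam}(\mathcal C)\le1$, then by (F3) both $v^2$ and $R(\hat\theta;\mathcal C)$ are at most $\mathrm{diam}(\mathcal C)^2\le CR^*$, and all claims follow. Otherwise $R^*\ge c$, and the final claim of the proposition will follow from (4).

Put $\rho=3\sqrt{R^*}$. Consider $m$ points of $\mathcal C$ within distance $4\rho$ of $\bar\theta$, with pairwise distances greater than $\rho$. An estimator with maximal risk at most $9R^*/8$, rounded to the nearest of these points, errs with probability at most $1/2$. By (F3),
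$$\log m\le H:=16\rho^2+2\log2\le CR^*.$$

We may assume that $v>2\rho$. The contraction towards $\bar\theta$ with ratio $2\rho/v$ maps $\mathcal C$ into itself. Therefore the part of $\mathcal C$ within distance $2v$ of $\bar\theta$ is covered by at most $e^H$ balls of radius $v/2$. This part contains $\hat\theta$ with probability at least $3/4$. So one of the balls, with center $x_0$, contains $\hat\theta$ with probability at least $e^{-H-1}$.

The function $f=\|\hat\theta-x_0\|_2$ is 1-Lipschitz in $\epsilon$. By (F1),
$$v\le(\mathbb Ef^2)^{1/2}\le\mathbb Ef+1\le v/2+\sqrt{2H+2}+1 .$$
Thus $v^2\le CR^*$. ∎

## C Proof of Results in Section 3

From now on we write $\ell=\log N$, and $N$ is large.

### C.1 Proof of Lemma 3.4

For $i\in S$ we have $(W\mathbf 1_T/h)_i=1$. For $i\notin S$ this entry is an average of $h$ fair signs. By Hoeffding's inequality, it exceeds $t$ in absolute value with probability at most $2e^{-ht^2/2}\le2N^{-2}$. So (i) fails with probability at most $2/N$.

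For (ii), write $W=\mathbf 1_S\mathbf 1_T^\top+Z$. The matrix $Z$ vanishes on $S\times T$ and has independent fair signs elsewhere. Let
$$\Xi=\{\xi:\|\xi\|_1\le1,\ \|\xi\|_\infty\le1/h\},\qquad F(\xi)=\sum_{i\in V_1}\big(|(Z\xi)_i|-t\big)_+^2 .$$
The function $F$ is convex, so its maximum over $\Xi$ is attained at a vertex. Each vertex has exactly $h$ nonzero entries, equal to $\pm1/h$. There are at most $(2N)^h\le N^{2h}$ vertices.

Fix a vertex $\xi$. The variables $U_i=\frac h4(|(Z\xi)_i|-t)_+^2$ are independent. For $a>0$, Hoeffding's inequality gives
$$\mathbb P(U_i>a)\le2\exp\Big(-\frac h2\big(t+2\sqrt{a/h}\big)^2\Big)\le2N^{-2}e^{-2a}.$$
Hence $\mathbb Ee^{U_i}=1+\int_0^\infty e^a\,\mathbb P(U_i>a)\,da\le1+2N^{-2}$, and $\mathbb Ee^{hF(\xi)/4}\le3$. Markov's inequality yields $\mathbb P(F(\xi)>16\ell)\le3N^{-4h}$. By a union bound, $\max_\Xi F\le16\ell$ with probability at least $1-3/N$.

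On this event, take $x\in\mathcal X_W$ with an associated $\xi\in\Xi$. Put $\alpha=\langle\mathbf 1_T,\xi\rangle$ and $u=x-\alpha\mathbf 1_S$. Then $|\alpha|\le1$, $\|u\|_1\le2s$ and $\|u-Z\xi\|_\infty\le t$. Therefore
$$|u_i|\le(|(Z\xi)_i|-t)_++2t .$$
Multiplying by $|u_i|$ and summing over $i$ gives
$$\|u\|_2^2\le4\sqrt\ell\,\|u\|_2+4st\le\tfrac12\|u\|_2^2+8\ell+4st,$$
which proves (ii). ∎

### C.2 Proof of Lemma 3.5

We first convert signs into Gaussian variables. The next lemma is a version of the device used by Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

**Lemma C.1.** *Let $0\le\nu\le1/(10\sqrt\ell)$. There is an efficiently computable randomized map $\Psi_\nu:\{-1,1\}\to\mathbb R$ that sends a fair sign to $N(0,1)$, and sends $+1$ to a law within total variation distance $N^{-4}$ of $N(\nu,1)$.*

*Proof.* Let $\varphi$ be the standard normal density. Let $f$ be the density of $N(\nu,1)$ conditioned on $(-\infty,3\sqrt\ell]$. The discarded mass is at most $e^{-(2.9)^2\ell/2}\le N^{-4}$. Moreover, $f/\varphi\le e^{0.3}/(1-N^{-4})\le2$. So we may let $\Psi_\nu(1)$ have density $f$ and $\Psi_\nu(-1)$ have density $2\varphi-f$. Both can be drawn by rejection sampling from $\varphi$, with acceptance probability $1/2$. Stopping after $N$ rounds causes a failure probability of $2^{-N}$, which we absorb into the $o(1)$ terms. ∎

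*Proof of Lemma 3.5.* Put $a=\mu/(2\sqrt n)$ and $\tau=\sqrt{1+a^2s}$, so that $1\le\tau\le\sqrt2$. The algorithm is as follows.

1. Draw $\eta\sim N(0,I_n)$. If $\|\eta\|_2>2\sqrt n$, return zeros. Otherwise put $e=\eta/\|\eta\|_2$ and $\nu=a\|\eta\|_2\le\mu$.
2. Draw $z_i=\Psi_\nu(w_i)$ independently for $i\in V_1$.
3. Draw a standard Gaussian matrix $G\in\mathbb R^{n\times V_1}$ and put $\Gamma=ez^\top+(I_n-ee^\top)G$.
4. Return $y=\tau\eta$ and the matrix $M$ obtained by rounding the entries of $M_0=(a/\tau)\Gamma$ to $N^{-3}\mathbb Z$.

Compare this with the ideal experiment in which Step 1 never stops and, given $\eta$, the vector $z$ is exactly $N(\nu\mathbf 1_S,I)$. The two laws of $(\eta,\Gamma)$ differ by at most $e^{-n/2}+sN^{-4}+o(1)=o(1)$ in total variation. In the ideal experiment,
$$\Gamma=a\,\eta\,\mathbf 1_S^\top+G',\tag{8}$$
where $G'$ is a standard Gaussian matrix independent of $\eta$.

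We now reverse the conditioning in (8). A related passage from a spiked covariance to a regression model is used by Bresler, Park and Persu (2018). The conditional density of $\eta$ given $\Gamma$ is proportional to
$$\exp\Big(-\tfrac12(1+a^2s)\|\eta\|_2^2+a\langle\eta,\Gamma\mathbf 1_S\rangle\Big).$$
Thus $\eta\mid\Gamma\sim N(a\tau^{-2}\Gamma\mathbf 1_S,\tau^{-2}I_n)$, and so $y\mid\Gamma\sim N(M_0\mathbf 1_S,I_n)$. Replacing this mean by $M\mathbf 1_S$ changes the law by at most $s\sqrt nN^{-3}=o(1)$ in total variation. The resulting law satisfies (i).

By (8), the rows of $\Gamma$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=I+a^2\mathbf 1_S\mathbf 1_S^\top$ satisfies $I\preceq\Sigma\preceq\tau^2I$. Apply (F2) to $\mathcal T=\{\Sigma^{1/2}x:\|x\|_1\le1\}$. Its right side is $C\,\mathbb E\|\Sigma^{1/2}g\|_\infty\le C\sqrt\ell$. By Markov's inequality and homogeneity, with probability at least $0.9$,
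$$\big|\|\Gamma x\|_2-\sqrt n\|\Sigma^{1/2}x\|_2\big|\le C\sqrt\ell\,\|x\|_1\quad\text{for all }x .$$
Multiplying by $a/\tau$ gives (7) for $M_0$. Finally,
$$\|(M-M_0)x\|_2\le\sqrt nN^{-3}\|x\|_1\le\kappa\|x\|_1/\sqrt n$$
for large $n$. This proves (ii). ∎

### C.3 From an estimate to the clique

**Lemma C.2.** *Condition on the clique $K$ of $G(N,k)$, and fix $S\subseteq K$ with $|S|=s\ge100\ell$. With probability at least $1-1/N$, the following holds for every vector $x$ indexed by vertices with $\|x-\mathbf 1_S\|_2^2\le s/40$: the set $K$ consists exactly of the vertices with at least $0.8s$ neighbors in $\hat S=\{i:x_i\ge1/2\}$.*

*Proof.* Each index in the symmetric difference of $\hat S$ and $S$ contributes at least $1/4$ to $\|x-\mathbf 1_S\|_2^2$. So there are at most $s/10$ such indices. A vertex of $K$ therefore has at least $0.9s-1\ge0.8s$ neighbors in $\hat S$.

A vertex outside $K$ has more than $0.6s$ neighbors in $S$ with probability at most $e^{-s/50}\le N^{-2}$. If there is no such vertex, then every vertex outside $K$ has at most $0.7s$ neighbors in $\hat S$. ∎

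### C.4 Proof of Theorem 3.2

**Step 1: parameters.** Put
$$N=n^{\lceil2/\gamma\rceil},\qquad k=\lceil N^\gamma\rceil\ge n^2,\qquad t=1/\lfloor\sqrt n\rfloor .$$
Fix a rational $\kappa\le1/10$ with $\kappa^2(12+8C_1^2)\le1/3$, and put $\mu=\kappa/\sqrt\ell$. Let $c_0=10^{-5}$, and fix $c_1\in(0,1)$ with $6C_1\sqrt{c_1}\le1/13$. We consider integers $s$ with
$$100\ell\le s\le c_1n/\ell.\tag{9}$$

Call a description *$s$-admissible* if its length is at most $N^3$ and it defines a centrally symmetric polytope $\mathcal C\subset\mathbb R^n$ with
$$R^*(\mathcal C)\le\max\{2,s^2/n\},\qquad\mathrm{DF}(\mathcal C)\le s .$$

*Claim.* Fix finitely many polynomial-time estimators. For all large $n$ and every $s$ satisfying (9), there is an $s$-admissible description on which all of them have maximal risk greater than $c_0\mu^2s$.

Suppose not. Then for infinitely many $n$ there is an $s$ satisfying (9) such that, on every $s$-admissible description, at least one of the estimators has maximal risk at most $c_0\mu^2s$. We will contradict $\mathrm{PC}(\gamma)$.

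**Step 2: the algorithm.** Given a graph on $\{1,\dots,N\}$, loop over all $s\le n$, all vertices $v_0$, and all splits of the remaining vertices into an initial segment $V_1$ and its complement $V_2$. Each pass does the following.

1. Let $W$ be the $\pm1$ adjacency matrix between $V_1$ and $V_2$. Let $w$ be the $\pm1$ adjacency vector between $V_1$ and $v_0$.
2. Generate $(M,y)$ from $w$ by Lemma 3.5. Form $\mathcal C=M\mathcal X_W$, using $h=k-s-1$ in (6).
3. Run each estimator on the description of $\mathcal C$ and on $y$. For each output $\tilde\theta$, compute a minimizer $\tilde x$ of $\|Mx-\tilde\theta\|_2^2$ over $\|x\|_1\le s$.
4. Apply the rule of Lemma C.2 to $\tilde x$. If the result is a clique of size $k$, return it.

To describe $\mathcal C$ in the form (2), take as auxiliary variables $x$, $\xi$, and upper bounds on the absolute values of their coordinates. Impose $\theta=Mx$ and the constraints in (6). This uses $O(N)$ variables and $O(N)$ inequalities. The minimization in item 3 is a convex quadratic program. Hence the algorithm runs in polynomial time.

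Condition on $K$, and take the value of $s$ supplied by the failure of the Claim. Fix a pass, depending only on $K$ and $s$, in which $v_0\in K$ and $S=K\cap V_1$ has exactly $s$ elements. Then $T=K\cap V_2$ has $h$ elements, and $ht^2\ge(n^2-n-1)/n\ge4\ell$ for large $n$.

In this pass, $W$ and $w$ are independent and are distributed as in Lemmas 3.4 and 3.5. At a cost of $o(1)$ in probability, we may assume that $(M,y)$ is independent of $W$ and satisfies (i) and (ii) of Lemma 3.5. Let $\mathcal E$ be the event that (7) and both conclusions of Lemma 3.4 hold. It depends only on $(W,M)$ and has probability at least $0.9-o(1)$.

**Step 3: on $\mathcal E$, the description is $s$-admissible.** Central symmetry is clear. By (7), the entries of $M$ are bounded. So the description has length $O(N^2\log N)\le N^3$.

By Lemma 3.4, each point of $\mathcal C$ has the form $\alpha M\mathbf 1_S+Mu$. Using (7) and $t\le2/\sqrt n$,
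$$\|Mu\|_2^2\le\frac{\mu^2}2(16\ell+8st)+\frac{8C_1^2\kappa^2s^2}n\le\kappa^2\Big(8+\frac{8s}{\sqrt n}+\frac{8C_1^2s^2}n\Big)\le\frac13\Big(1+\frac{s^2}n\Big).$$
Therefore (F4) gives
$$R^*(\mathcal C)\le\frac43+\frac{s^2}{3n}\le\max\{2,s^2/n\}.$$

Next, $\mathcal C$ lies in the convex hull of the at most $2N$ vectors $\pm sM_i$, where the $M_i$ are the columns of $M$. By (3), (F1) and (7), for large $n$,
$$\mathrm{DF}(\mathcal C)\le\mathbb E\sup_{\theta\in\mathcal C}\langle\epsilon,\theta\rangle\le s\Big(\frac\mu2+\frac{C_1\kappa}{\sqrt n}\Big)\sqrt{2\log(2N)}\le s\kappa\big(1+2C_1\sqrt{\ell/n}\big)\le s .$$

**Step 4: the algorithm finds the clique.** Condition on $(W,M)\in\mathcal E$. Then $\theta^*=M\mathbf 1_S$ belongs to $\mathcal C$, and $y\sim N(\theta^*,I_n)$. By Step 3, one of the estimators has risk at most $c_0\mu^2s$ at $\theta^*$. With conditional probability at least $0.9$, its output satisfies
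$$\|\tilde\theta-\theta^*\|_2\le\mu\sqrt{10c_0s}=0.01\,\mu\sqrt s .$$

Since $\mathbf 1_S$ is feasible in the program defining $\tilde x$, we have $\|M(\tilde x-\mathbf 1_S)\|_2\le2\|\tilde\theta-\theta^*\|_2$. Also $\|\tilde x-\mathbf 1_S\|_1\le2s$. The lower bound in (7), together with (9), gives
$$\|\tilde x-\mathbf 1_S\|_2\le0.06\sqrt s+6C_1s\sqrt{\ell/n}\le\tfrac2{13}\sqrt s\le\sqrt{s/40}.$$

So, in the actual run of the algorithm, such an $\tilde x$ is produced with probability at least $0.8-o(1)$. The event in Lemma C.2 covers all $x$ simultaneously, so a union bound applies. The algorithm therefore returns a clique of size $k$ with probability at least $0.8-o(1)$, for infinitely many $N$. This contradicts $\mathrm{PC}(\gamma)$ and proves the Claim.

**Step 5: one family for all estimators.** There are countably many polynomial-time estimators. Enumerate them, and choose $n_1<n_2<\cdots$ such that the Claim holds for the first $j$ of them whenever $n\ge n_j$. Let $n_j\le n<n_{j+1}$ and $2\le r\le d\le\sqrt{nr}$.

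Suppose first that $100\ell+1\le d\le c_1n/\ell$. Put $s=\lfloor d\rfloor$, and let $\mathcal C_{n,r,d}$ be the polytope given by the Claim for the first $j$ estimators. Since $s^2/n\le r$, part (i) holds. Each of these estimators has maximal risk greater than $c_0\kappa^2d/(2\ell)$. As $\ell=\lceil2/\gamma\rceil\log n$, this is (5).

Otherwise, either $d<100\ell+1$, or $d>c_1n/\ell$ and hence $r\ge d^2/n\ge c_1d/\ell$. In both cases $r\ge cd/\ell$. Take
$$\mathcal C_{n,r,d}=[-1,1]^{\lfloor r\rfloor}\times\{0\}^{n-\lfloor r\rfloor}.$$
Its minimax risk and its DF are at most $r$. By (F3), every estimator has maximal risk at least $cr$, which gives (5).

The theorem follows with $b=3\lceil2/\gamma\rceil$. ∎

## D Proof of Results in Sections 4, 5 and 6

### D.1 Proof of Proposition 4.1

Put $N=n+1$, $k=\lceil N^\gamma\rceil$, $s=\lfloor\sqrt k\rfloor$ and $h=k-s-1$. Let
$$t=1/\big\lfloor\sqrt{h/(4\ell)}\big\rfloor,\qquad \mu=1/\lceil10\sqrt\ell\rceil .$$
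For large $n$ we have $ht^2\ge4\ell$, $st\le6\sqrt\ell$ and $s\ge100\ell$. With $v_0,V_1,V_2,W,w$ as in Section C.4, define
$$\mathcal C=\Big\{\mu(x,\xi):\ x\ge0,\ \sum_i x_i\le s,\ \ 0\le\xi\le1/h,\ \sum_j\xi_j\le1,\ \ \|x-W\xi\|_\infty\le t\Big\}\subset\mathbb R^{V_1\cup V_2}.$$
This set is defined by $3|V_1|+2|V_2|+2\le3n+2$ inequalities.

Consider a pass with $v_0\in K$ and $|K\cap V_1|=s$, and assume the conclusions of Lemma 3.4. Then $\theta^*=\mu(\mathbf 1_S,\mathbf 1_T/h)$ lies in $\mathcal C$. Every point of $\mathcal C$ has squared distance at most
$$\mu^2(16\ell+48\sqrt\ell+1/h)\le1$$
from the line spanned by $(\mathbf 1_S,0)$. By (F4), $R^*(\mathcal C)\le2$.

Generate $y_i=\Psi_\mu(w_i)$ for $i\in V_1$ and $y_j\sim N(0,1)$ for $j\in V_2$. This vector is independent of $W$. Its law is within $sN^{-4}+\mu/\sqrt h=o(1)$ of $N(\theta^*,I_n)$ in total variation.

If an estimator has maximal risk at most $\mu^2s/400$ on $\mathcal C$, then $\|\tilde\theta_{V_1}/\mu-\mathbf 1_S\|_2^2\le s/40$ with probability at least $0.9-o(1)$. Lemma C.2 then recovers $K$.

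As in Section C.4, it follows from $\mathrm{PC}(\gamma)$ that, for any finite list of estimators and all large $n$, some such polytope has $R^*\le2$ and forces maximal risk greater than $\mu^2s/400$ on the whole list. The enumeration in Step 5 yields a single sequence $\mathcal C_n$. Finally, $\mu^2s\ge cn^{\gamma/2}/\log n$. ∎

### D.2 Proof of Proposition 5.1

*Upper bound.* Put $J=(k/\log q)^{1/3}$ and $m=\lfloor kJ\rfloor$, so that $m\le q$ for large $q$. Let $\mathcal S'$ be the set of matrices with nuclear norm at most $k$ that are supported on some $m\times m$ submatrix.

A matrix $\Theta\in\mathcal S_{q,k}$ has at most $m$ rows, and at most $m$ columns, that contain an entry larger than $1/J$ in absolute value. Let $\Theta'$ be its restriction to these rows and columns. Restriction does not increase the nuclear norm, so $\Theta'\in\mathcal S'$. The omitted entries are at most $1/J$ in absolute value, so $\|\Theta-\Theta'\|_F^2\le k^2/J$.

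Let $\tilde\Theta$ be a least squares estimator over $\mathcal S'$. Then
$$\|\tilde\Theta-\Theta\|_F^2\le\|\Theta'-\Theta\|_F^2+2\langle\epsilon,\tilde\Theta-\Theta'\rangle .$$
The term $\langle\epsilon,\tilde\Theta\rangle$ is at most $k$ times the largest operator norm of an $m\times m$ submatrix of $\epsilon$. There are at most $q^{2m}$ such submatrices. By (F1) and (F2), the largest norm has mean at most $2\sqrt m+2\sqrt{m\log q}$. The risk is therefore at most
$$k^2/J+8k\sqrt{kJ\log q}=9k^{5/3}(\log q)^{1/3}.$$

*Lower bound.* Put $N=2q$ and $\mu=1/\lceil10\sqrt\ell\rceil$. Split the vertices of $G(N,k)$ into two fixed halves, which meet $K$ in $S$ and $T$. With probability $1-o(1)$, both sets have at least $k/3$ elements.

Apply $\Psi_\mu$ independently to each entry of the $\pm1$ adjacency matrix between the halves. Given $K$, the result is within $k^2N^{-4}=o(1)$ in total variation of model (1) with mean $\mu\mathbf 1_S\mathbf 1_T^\top\in\mathcal S_{q,k}$.

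Suppose that an estimator $\tilde\Theta$ has maximal risk at most $\mu^2k^2/3600$ for infinitely many $q$. For these $q$, with probability at least $0.9-o(1)$,
$$\|\tilde\Theta/\mu-\mathbf 1_S\mathbf 1_T^\top\|_F^2\le|S||T|/40 .$$
Then some column of $\tilde\Theta/\mu$ is within squared distance $|S|/40$ of $\mathbf 1_S$. Trying all columns and all values of $|S|$ in Lemma C.2 finds the clique, which contradicts $\mathrm{PC}(\gamma)$.

Advice used by the estimator depends only on $q$, so it can be passed unchanged to the clique algorithm. This proves the last assertion. ∎

### D.3 Proof of Proposition 6.1

Put $m=\lfloor d^2/r\rfloor$ and $\rho=\sqrt{r-1}$. Then $2\le m\le n$, $\rho^2\le m$ and $d/2\le\rho\sqrt m\le d$. Our sets lie in $\mathbb R^m\subseteq\mathbb R^n$. The other coordinates of $y$ are pure noise, and the other coordinates of a query do not affect its answer. So we may work in $\mathbb R^m$.

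Let $\mathcal B$ be the centered ball of radius $\rho$. For $v\ne0$, let $\mathcal C_v$ be the convex hull of $\mathcal B$ and $\pm v$. By (F4), $R^*(\mathcal C_v)\le r$.

To bound the DF, split $\mathbb E\langle\epsilon,\hat\theta\rangle$ into the components along $v$ and orthogonal to $v$. The first is at most $1$ by Stein's lemma, since $\hat\theta$ is 1-Lipschitz. The second is at most $\rho\sqrt m$. Hence $\mathrm{DF}(\mathcal C_v)\le d+1$.

Draw $v\sim N(0,\tau I_m)$ with $\tau=\rho/(20\sqrt m)\le1/20$, and let $y=v+\epsilon$. With $a=\tau/(1+\tau)$,
$$v\mid y\sim N(ay,aI_m).$$
Since $\mathbb E\|ay\|_2^2\le\tau^2m=\rho^2/400$, we have $\|ay\|_2\le\rho/2$ with probability at least $0.99$.

Run the estimator with its queries answered by projection onto $\mathcal B$. The queries and the output $\tilde\theta_0$ of this run depend only on $y$ and the internal randomness.

A query $z\in\mathcal B$ has the same answer for $\mathcal B$ and for $\mathcal C_v$. For $z\notin\mathcal B$, put $u=z/\|z\|_2$. The two answers agree whenever $|\langle u,v\rangle|\le\rho$. Indeed, $\mathcal C_v$ then lies in the half-space $\{\langle u,\cdot\rangle\le\rho\}$, whose nearest point to $z$ is $\rho u\in\mathcal C_v$.

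Given $y$ with $\|ay\|_2\le\rho/2$ and the internal randomness, this condition fails with probability at most $2e^{-\rho^2/(8a)}\le2e^{-2.5\rho\sqrt m}$. There are at most $e^{\rho\sqrt m}$ queries, and $\rho\sqrt m\ge\sqrt2$. So the run on $\mathcal C_v$ also returns $\tilde\theta_0$, except with probability at most
$$0.01+2e^{-1.5\sqrt2}\le1/4 .$$

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. The median of $\chi^2_m$ is at least $m/3$. Hence $\|\tilde\theta_0-v\|_2^2\ge am/3$ with probability at least $1/2$.

The risk of the estimator on $\mathcal C_v$ at $\theta^*=v$, averaged over $v$, is therefore at least
$$\frac{am}{12}\ge\frac{\rho\sqrt m}{252}\ge\frac d{504}.$$
Some $v$ gives the required set. ∎
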